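# A Short Proof of the Semi-Global Threshold Theorem for Spatially Coupled LDPC Codes with Sub-block Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-global decoder recovers one sub-block of a spatially coupled LDPC code after decoding a run of helper sub-blocks on each side of it. For unit-memory binary-regular protographs over the binary erasure channel, Ram and Cassuto proved that the threshold of this decoder, when started from a termination, is at least a certain single-sub-block threshold, with equality under two added conditions. This paper gives a short, self-contained proof of their theorem. The lower bound comes from following one erasure-free message. The upper bound comes from viewing the decoder without termination as belief propagation on a regular graph, where a single scalar bounds all messages from below. The proof does not require symmetric sub-blocks.

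**Keywords:** decoding thresholds, density evolution, semi-global decoding, spatial coupling.

## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1] are commonly built by chaining copies of a small protograph [2]. Ram and Cassuto [3] designed such chains so that one sub-block (SB) can be read without decoding the whole block. Their *semi-global* (SG) decoder approaches the requested SB, called the target, from both sides, and decodes one helper SB at a time. Later work on code design with SB locality appears in [4], and a recent survey is [5].

The main theorem of [6] expresses the SG thresholds over the binary erasure channel (BEC) through a threshold $\epsilon_3^*$ of a single SB. For unit-memory binary-regular protographs, decoding from a termination succeeds below $\epsilon_3^*$. It fails above $\epsilon_3^*$ if two conditions hold: $\epsilon_3^*$ is at least the threshold of the uncoupled ensemble, and above $\epsilon_3^*$ a long run of helpers forgets whether it began at a termination.

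The proof in [6], the only earlier one known to us, passes through five propositions and two lemmas (Propositions 1–5 and Lemmas 1 and 3 of the arXiv version). It builds two comparison vectors from the degree profile of the coupling checks and verifies a fixed point for each type of check. It then carries the vectors along the helpers by induction, and finally bounds an auxiliary threshold function of the target at these vectors.

The proof given here needs no degree profiles, comparison vectors, or auxiliary threshold function. Those objects arise because cutting out an SB splits each coupling check into two parts of irregular degrees. We leave the checks whole. Every update, in any helper or in the target, is then the same update of a regular graph, and one scalar inequality handles all of them. The other direction takes a few lines. Neither direction uses the symmetry of SBs assumed in [6].

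Several ingredients come from earlier work. The choice of the uncoupled fixed point as the obstacle to decoding is due to [6]. So is the content of our Proposition 1 [6, Propositions 1 and 3], whose two-case proof by contradiction we replace by a direct argument. It is standard that an unterminated chain keeps the degrees of its base protograph [2], and that a decoding schedule can be regarded as the parallel schedule with some updates omitted [7]. Our contribution is the shorter proof obtained by applying these two facts to the SG decoder as a whole.

Section II describes the codes and the decoder. Section III treats a single SB, Section IV proves the theorem, and Section V concludes.

## II. Background

### A. Coupled Protographs and Sub-Blocks

Let $l,r\ge2$. A *unit-memory binary-regular* SC-LDPC protograph is a chain of identical SBs, obtained by splitting the $l\times r$ all-ones protomatrix. Each SB has $r$ variable nodes (VNs). Its check nodes (CNs) are the rows of three binary matrices satisfying

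$$
B_{\rm loc}=1^{(l-t)\times r},\qquad B_{\rm left}+B_{\rm right}=1^{t\times r},\tag{1}
$$

where $1\le t\le l$, and neither $B_{\rm left}$ nor $B_{\rm right}$ has a zero row. The rows of $B_{\rm loc}$ are the *local checks*. The rows of $B_{\rm left}$ and $B_{\rm right}$ are the left and right *coupling checks* (CCs). In the chain, the $i$-th right CC of an SB is the same node as the $i$-th left CC of the next SB.

By (1), the chain that continues forever in both directions is $(l,r)$-regular: every VN has degree $l$ and every CN has degree $r$. The two end SBs of a finite chain are its *termination* SBs.

### B. Semi-Global Density Evolution

An SB is processed over the BEC($\epsilon$) with two fixed inputs $\underline\delta_L,\underline\delta_R\in[0,1]^t$, which assign an erasure probability $\delta_c$ to each left and right CC $c$, respectively. For a local check, put $\delta_c=0$. Write $j\sim c$ when VN $j$ of the SB is adjacent to CN $c$. Density evolution (DE) [8] starts with all VN-to-CN values $x_{j,c}$ equal to $1$ and iterates

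$$
u_{c,j}=1-(1-\delta_c)\prod_{k\sim c,\;k\ne j}(1-x_{k,c}),
\qquad
x_{j,c}=\epsilon\prod_{b\sim j,\;b\ne c}u_{b,j}.\tag{2}
$$

The erasure rate of VN $j$ is

$$
\sigma_j=\epsilon\prod_{b\sim j}u_{b,j}=x_{j,c}\,u_{c,j}\qquad\text{for any }c\sim j.\tag{3}
$$

These expressions are non-decreasing in every argument. Hence the iterates decrease to limits that satisfy (2)–(3) and are non-decreasing in $\epsilon$ and in the inputs. Unless an iteration is specified, the symbols denote these limits. The SB is *decoded* if $\sigma_j=0$ for all $j$.

A *left helper* with input $\underline\delta$ uses $\underline\delta_L=\underline\delta$ and $\underline\delta_R=\underline1$. It passes to the next SB the vector $\Delta_L(\epsilon,\underline\delta)$, whose entry at a right CC $c$ is

$$
1-\prod_{k\sim c}(1-\sigma_k).\tag{4}
$$

Right helpers and $\Delta_R$ are defined by exchanging left and right. On each side, the outermost helper has input $(\tau,\ldots,\tau)$, where $\tau=0$ if it is a termination SB and $\tau=1$ otherwise. The target is processed last, with the outputs of its two neighbors as inputs.

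## III. Single-Sub-Block Analysis

**Definition 1** ([6]). Let $\epsilon_3^*=\sup\{\epsilon\in[0,1]:\Delta_L(\epsilon,\underline0)=\underline0\}$.

By monotonicity, $\Delta_L(\epsilon,\underline0)=\underline0$ for every $\epsilon<\epsilon_3^*$.

**Proposition 1.** *If $\epsilon<\epsilon_3^*$, then an SB with $\underline\delta_L=\underline0$ is decoded for every $\underline\delta_R$.*

*Proof.* We may assume $\epsilon>0$ and, by monotonicity, $\underline\delta_R=\underline1$. The SB is then a left helper with zero output, so by (4) every VN adjacent to a right CC has erasure rate zero. Pick one such VN $j$. By (3), $u_{c,j}=0$ for some CN $c$. By (2), $c$ is not a right CC, and every other neighbor $k$ of $c$ has $x_{k,c}=0$, hence $\sigma_k=0$. This covers all VNs, because by (1) a VN that is not adjacent to $c$ is adjacent to a right CC. ∎

## IV. Threshold Analysis

For $\tau\in\{0,1\}$, the iterates of $\Delta_L(\epsilon,\cdot)$ starting at $(\tau,\ldots,\tau)$ form a monotone sequence. Denote its limit by $\hat{\underline\delta}_L^{(\tau)}(\epsilon)$, and define $\hat{\underline\delta}_R^{(\tau)}(\epsilon)$ likewise. These are the target's inputs in the limit of many helpers.

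**Definition 2** ([6]). The *SG threshold* $\epsilon_{SG}^{\tau_L,\tau_R}$ is the supremum of the $\epsilon\in[0,1]$ for which the target is decoded with inputs $\hat{\underline\delta}_L^{(\tau_L)}(\epsilon)$ and $\hat{\underline\delta}_R^{(\tau_R)}(\epsilon)$.

Let $\epsilon_{l,r}^*$ be the threshold of the uncoupled $(l,r)$-regular ensemble. By its definition, for $\epsilon>\epsilon_{l,r}^*$ the DE of that ensemble converges to a nonzero fixed point. That is, there are $x,y\in(0,1]$ with

$$
y=1-(1-x)^{r-1},\qquad x=\epsilon y^{l-1}.\tag{5}
$$

**Lemma 1.** *Let $\epsilon>\epsilon_{l,r}^*$ and $\tau_L=\tau_R=1$. For any number of helpers, every VN of the helpers and of the target has $\sigma_j\ge\epsilon y^l>0$. The same holds for the target with the limit inputs.*

*Proof.* Run the decoder inside the infinite $(l,r)$-regular chain. Start with $x_{k,c}=1$ on every edge, and let each processed SB keep its final values. Every CC $c$ of the SB currently being processed satisfies

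$$
1-\delta_c=\prod_k(1-x_{k,c}),\tag{6}
$$

where $k$ ranges over the neighbors of $c$ in the adjacent SB. Indeed, if that SB has not been processed, both sides are zero, since no termination is used. If it has been processed, it had $u_{c,k}=1$ and so $x_{k,c}=\sigma_k$, which makes (6) the same as (4).

Substituting (6) in (2), every CN update multiplies exactly $r-1$ factors $1-x_{k,c}$, and every VN update multiplies exactly $l-1$ factors $u_{b,j}$. Thus, as long as all VN-to-CN values are at least $x$, an iteration gives

$$
u_{c,j}\ge1-(1-x)^{r-1}=y,\qquad x_{j,c}\ge\epsilon y^{l-1}=x.
$$

The VN-to-CN values start at $1$, so they never fall below $x$, and $\sigma_j\ge\epsilon y^l$ throughout the decoding.

After a fixed number of target iterations, $\sigma_j$ is a polynomial in the target's inputs. The bound therefore also holds for the limit inputs, at every iteration and hence at convergence. ∎

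**Theorem 1** ([6, Theorem 1]). *Over the BEC, any unit-memory binary-regular SC-LDPC protograph satisfies*

$$
\epsilon_{SG}^{0,1}\ge\epsilon_3^*.
$$

*Suppose in addition that*

1. $\epsilon_{l,r}^*\le\epsilon_3^*$, *and*
2. *for every $\epsilon>\epsilon_3^*$, $\hat{\underline\delta}_L^{(0)}(\epsilon)=\hat{\underline\delta}_L^{(1)}(\epsilon)$ and $\hat{\underline\delta}_R^{(0)}(\epsilon)=\hat{\underline\delta}_R^{(1)}(\epsilon)$.*

*Then*

$$
\epsilon_{SG}^{0,0}=\epsilon_{SG}^{0,1}=\epsilon_3^*.
$$

**Remark 1.** In [6] the SBs are assumed symmetric, meaning that some row and column permutations take $B_{\rm left}$ to $B_{\rm right}$. By (1), the same permutations take $B_{\rm right}$ to $B_{\rm left}$, so $\Delta_L$ and $\Delta_R$ differ only by a relabeling of coordinates. The two equalities in condition 2 are then equivalent, and the statement is exactly that of [6].

*Proof.* Let $\epsilon<\epsilon_3^*$ and $\tau_L=0$. Every left helper receives $\underline0$ and passes on $\underline0$, so the target is decoded by Proposition 1. Hence both $\epsilon_{SG}^{0,0}$ and $\epsilon_{SG}^{0,1}$ are at least $\epsilon_3^*$.

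Now assume the two conditions and let $\epsilon>\epsilon_3^*$. By condition 2, the target has the same limit inputs as when $\tau_L=\tau_R=1$. By condition 1, Lemma 1 applies, so the target is not decoded. Hence both thresholds are at most $\epsilon_3^*$. ∎

The next remark is not needed for the proof above. It shows that the theorem does not depend on the order of limits in Definition 2.

**Remark 2.** As in [6, Proposition 5], Definition 2 lets the number of helpers grow before the target is processed. One could instead process the target with finitely many helpers, and ask that its erasure rates tend to zero as their number on each side grows. The lower bound is unchanged, since its proof holds for any number of helpers.

For the upper bound, assume conditions 1 and 2 and take $\epsilon>\epsilon'>\epsilon_3^*$. With $\tau=1$, the erasure rates of successive helpers on one side decrease to limits $\hat\sigma_j$, which are positive by Lemma 1. Monotonicity and (3) give

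$$
\hat\sigma_j(\epsilon)\ge(\epsilon/\epsilon')\,\hat\sigma_j(\epsilon')>\hat\sigma_j(\epsilon').
$$

By (4), on each side $\hat{\underline\delta}^{(1)}(\epsilon)$ strictly exceeds $\hat{\underline\delta}^{(1)}(\epsilon')$ in every coordinate. By condition 2, so does the target's input at $\epsilon$, for either $\tau$, once there are enough helpers. The target's erasure rates are then at least the positive bound that Lemma 1 gives at $\epsilon'$.

## V. Summary

For unit-memory binary-regular protographs over the BEC, the SG threshold theorem follows from two observations. Below $\epsilon_3^*$, a zero input on the left decodes an SB and is handed on to the next one. Without a termination, the decoder runs on an $(l,r)$-regular graph and cannot pass the uncoupled fixed point, so $\epsilon_{SG}^{1,1}\le\epsilon_{l,r}^*$ with no added conditions. The two conditions of the theorem serve only to place every $\epsilon>\epsilon_3^*$ in this second situation.
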